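# Subset–sum compression with geometric weights: phase transitions and polynomial–time decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset–sum codes with random weights compress down to the entropy, but their weights must be stored and no efficient decoder is known. We show that the weights can be taken to be the integer parts of consecutive powers of $2^R$, where $R$ is the rate. This holds for almost every $R$, and also whenever $2^R$ is algebraic and is not a root of an integer polynomial with small coefficients. For binary sources, the latter case includes every rational $R$ that is not the reciprocal of an integer. At such rates, one fixed encoder serves every memoryless finite–alphabet source whose conditional entropy, given the decoder's side information, is below $R$. The block error probability of optimal decoding decays faster than every power of the block length, and any prescribed power is attained in polynomial time. Each moment of the ambiguity has a phase transition at the corresponding conditional Rényi entropy, which is the lowest rate possible for any code.

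## 1. Introduction

A subset–sum code represents a sequence $\boldsymbol\sigma=(\sigma_1,\ldots,\sigma_N)$ over $\Sigma=\{0,1,\ldots,K-1\}$ by the single integer
$$E(\boldsymbol\sigma)=\sum_{i=1}^N a_i\sigma_i .$$
The scheme was proposed by Sasamoto [1] and analyzed rigorously by Merhav [2]. Take a binary sequence of known composition $p$, and draw the weights independently from $\{1,\ldots,2^{NR}\}$. Merhav showed that the mean number of sequences of that composition with the observed sum has the exponential order of $1+2^{N[h(p)-R]}$. Decoding therefore becomes unambiguous at the entropy $h(p)$. He also pointed out that side information at the decoder moves the transition to the Slepian–Wolf limit [3].

Two obstacles separate this result from a usable code. The weights are random and occupy $RN^2$ bits. Moreover, the decoder must solve a random subset–sum instance, for which the known polynomial–time methods need weights of roughly $N^2$ bits each [4]. It is remarked at the end of [2] that at $R=1$ the powers of two will do. We ask what happens for the powers of $\beta=2^R$ at rates where there is real compression. Specifically, let
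$$a_i=\lfloor\beta^{N+r-i}\rfloor,\qquad i=1,\ldots,N,\qquad r=\lceil\sqrt N\rceil. \tag{1}$$
Then $E(\boldsymbol\sigma)$ occupies $NR+O(\sqrt N)$ bits, and the encoder is specified by $R$ and $N$ alone.

Let the source sequence $\hat{\boldsymbol\sigma}$ and the decoder's side information $\boldsymbol\tau$ consist of i.i.d. pairs $(\hat\sigma_i,\tau_i)$ with law $P$ on $\Sigma\times\mathcal T$, where $\mathcal T$ is finite. Averages over the source are denoted by $\langle\cdot\rangle$. Define the *ambiguity*
$$\Omega=\#\{\boldsymbol\sigma:\ E(\boldsymbol\sigma)=E(\hat{\boldsymbol\sigma}),\ P(\boldsymbol\sigma,\boldsymbol\tau)\ge P(\hat{\boldsymbol\sigma},\boldsymbol\tau)\}.$$
The optimal decoder is correct whenever $\Omega=1$. Let $H$ be the conditional entropy of $\hat\sigma_1$ given $\tau_1$, and for $\rho>0$ let
$$H_\rho=\frac1\rho\log_2\sum_\tau\Big[\sum_\sigma P(\sigma,\tau)^{1/(1+\rho)}\Big]^{1+\rho}.$$
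This is the conditional Rényi entropy of order $1/(1+\rho)$, and it decreases to $H$ as $\rho\downarrow0$. We write $\doteq$ for equality up to a factor $e^{o(N)}$.

**Theorem.** *Let $K\ge2$ and $R>0$. Assume either that*

*(i) $\beta=2^R$ is algebraic and is not a root of any nonzero integer polynomial with coefficients of modulus at most $2K-2$, or that*

*(ii) $R$ lies outside a certain Lebesgue–null set, which depends only on $K$.*

*Then the weights (1) have the following properties for every $P$.*

*(a) For every $\rho>0$, $\ \langle\Omega^\rho\rangle\doteq1+2^{\rho N(H_\rho-R)}$.*

*(b) If $R>H_\rho$, then $\langle\Omega^\rho\rangle=1+O(N^{-t})$ for every $t$. In particular, if $R>H$, then $\Pr\{\Omega>1\}=O(N^{-t})$ for every $t$.*

*(c) If $R>H$, then for every $t$ there is a deterministic polynomial–time decoder that recovers $\hat{\boldsymbol\sigma}$ from $E(\hat{\boldsymbol\sigma})$ and $\boldsymbol\tau$ with error probability $O(N^{-t})$.*

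No code of rate $R$ has a smaller exponent in (a), and none is reliable when $R<H$. Condition (i) is easy to meet. If $R=u/v$ in lowest terms, then the minimal polynomial of $\beta$ is $x^v-2^u$. The lowest nonzero coefficient of any integer multiple of it is divisible by $2^u$, so (i) holds when $2^u>2K-2$. For binary sources this only requires $u\ge2$. The base $\beta=3/2$ also satisfies (i) for $K=2$.

The constants in the theorem depend on $P$, $R$, $\rho$ and $t$, and our proof does not make them effective. The degree of the polynomial in (c) grows with $t$ and as $R$ approaches $H$.

Two lines of earlier work are close to this one. The first is distributed, or overlapped, arithmetic coding [5], [6]. For equiprobable binary letters, its encoder coincides with (1) up to scaling, rounding and termination. It has been studied through simulations and distance spectra (see, e.g., [7]), but we know of no proof that it attains the Slepian–Wolf limit. Other explicit codes do attain this limit, notably polar codes [8] and, for binary sources, Reed–Muller codes [9]. Results resembling (c) are known for random tree codes [10].

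The second line is the dimension theory of self–similar measures. After scaling, $E(\hat{\boldsymbol\sigma})$ is a sample from a truncated Bernoulli convolution, whose pieces overlap heavily when $\beta<K$. In the absence of side information, Hochman's theorem [11] shows that for $R>H$ the sum leaves only $o(N)$ bits of uncertainty. Jordan and Rapaport [12] extended this to ergodic sources. Shmerkin's theorem [13] gives the corresponding statement for moments, and part (a) is essentially that theorem, extended to random side information. These results still allow $e^{o(N)}$ competing sequences, so they neither bound the block error probability nor provide an efficient decoder. Our contribution is parts (b) and (c).

The proof has three ingredients. First, comparison with a slightly noisier source shows that the $e^{o(N)}$ bound survives when a competitor is rewarded for each letter in which it differs from the true sequence. Second, we superpose many shifted copies of a sparse set of competitors. This replaces a loss that is small relative to the *length* by one that is small relative to the *number of differing letters*. Third, a Diophantine argument shows that this number is superlogarithmic.

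Giving up a little rate to pass from small lists to unique decoding is a known idea, used for example in [14]. Our use of the Subspace Theorem follows the treatment of lacunary series in [15], and the combination of fractional moments with coarse graining is familiar from disordered systems [16].

## 2. Geometric Subset–Sum Coding

For an integer word $\boldsymbol z=(z_1,\ldots,z_n)$, let
$$\pi(\boldsymbol z)=\sum_{i=1}^n z_i\beta^{n-i},$$
and let its *weight* $|\boldsymbol z|$ be its number of nonzero entries. Put
$$\mathcal D=\{-(K-1),\ldots,K-1\},\qquad \mathcal D_2=\mathcal D-\mathcal D,\qquad A=\frac{(K-1)\beta}{\beta-1}.$$
Since $(A+K-1)/\beta\le A$, the inequality $|\pi(\boldsymbol z)|\le A$ passes from a word over $\mathcal D$ to all its prefixes. The same holds for words over $\mathcal D_2$, with $2A$ in place of $A$.

We call $\beta$ *admissible* if it has the following two properties.

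**(D1)** There is $c>0$ such that $|\pi(\boldsymbol\xi)|\ge c^n$ for all $n$ and all nonzero $\boldsymbol\xi\in\mathcal D_2^n$.

**(D2)** Let $d_{\min}(n)$ be the least weight of a word $\boldsymbol\xi\in\mathcal D_2^n$ with $\xi_1\ne0$ and $|\pi(\boldsymbol\xi)|\le2A$, or $\infty$ if there is none. Then $d_{\min}(n)/\ln n\to\infty$.

Appendix A shows that each of (i) and (ii) implies admissibility. From now on, this is all we assume about $\beta$.

Fix $\rho>0$, and let $\alpha=1/(1+\rho)$ and $\theta=\min\{1,\rho\}$. For a nonnegative random variable $X$, write $\|X\|=\langle X^\rho\rangle^{1/\rho}$. The functional $\|\cdot\|^\theta$ is subadditive. Extend $P$ by zero to all integer letters, and define
$$V_i(z)=\left[\frac{P(\hat\sigma_i+z,\tau_i)}{P(\hat\sigma_i,\tau_i)}\right]^\alpha,\qquad V(\boldsymbol z)=\prod_iV_i(z_i).$$
As in Gallager's bound [17], we use the fact that $V(\boldsymbol z)\ge1$ whenever $\hat{\boldsymbol\sigma}+\boldsymbol z$ is at least as probable as $\hat{\boldsymbol\sigma}$.

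A *detour* of length $n$ is a word $\boldsymbol z\in\mathcal D^n$ with $z_1\ne0$ and $|\pi(\boldsymbol z)|\le A$. It describes a competitor that left the true sequence $n$ letters ago and has not yet been ruled out. Let $\mathcal M_n$ be the set of these words.

The theorem rests on two estimates. The first is deduced from Shmerkin's theorem in Appendix B. The second is the main technical result and is proved in Section 3.

**Lemma 1.** *Let $P$ be any law on $\mathcal D\times\mathcal T$. Uniformly over finitely supported probability distributions $\nu$ on the real line,*
$$\Big\|\sum_u\nu(u)\sum_{\boldsymbol z\in\mathbb Z^n:\ |\pi(\boldsymbol z)-u|\le A}V(\boldsymbol z)\Big\|\le e^{o(n)}\max\{1,2^{n(H_\rho-R)}\}.$$

**Proposition.** *If $R>H_\rho$, there is $\kappa>0$ such that*
$$W_n=\sum_{\boldsymbol z\in\mathcal M_n}\ \prod_{i:\,z_i\ne0}[V_i(z_i)+\kappa]$$
*satisfies $\|W_n\|=O(n^{-t})$ for every $t$.*

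*Proof of the theorem.* Throughout, $N$ is large. If $E(\boldsymbol\sigma)=E(\hat{\boldsymbol\sigma})$ and $\boldsymbol z=\boldsymbol\sigma-\hat{\boldsymbol\sigma}$, then accounting for the rounding in (1) gives
$$\beta^r|\pi(\boldsymbol z)|\le(K-1)N. \tag{2}$$

(a) By (2), $\Omega\le\sum_{|\pi(\boldsymbol z)|\le A}V(\boldsymbol z)$, so Lemma 1 gives the upper bound. For the lower bound we use Arıkan's inequality [18]. If $X$ takes at most $m$ values and $G$ is the number of guesses that any strategy needs to find $X$ given $Y$, then
$$\langle G^\rho\rangle\ge(1+\ln m)^{-\rho}\sum_y\Big[\sum_x\Pr\{X=x,Y=y\}^\alpha\Big]^{1+\rho}.$$
Take $X=\hat{\boldsymbol\sigma}$ and $Y=(\boldsymbol\tau,E(\hat{\boldsymbol\sigma}))$, and guess in decreasing order of probability, so that $G\le\Omega$. Since $E$ takes at most $2^{NR+o(N)}$ values, convexity shows that the right side is at least $2^{\rho N(H_\rho-R)-o(N)}$. Together with $\Omega\ge1$, this proves (a). The lower bound applies to any encoder of rate $R$.

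(b) Let $\boldsymbol z\ne0$ satisfy (2). Delete its leading zeros and append $r'=\lfloor r/2\rfloor$ zeros. The result is a detour of length $\ell>r'$. Extending the source by $r'$ independent pairs, we obtain
$$\Omega-1\le\sum_{\ell=r'+1}^{N+r'}W'_\ell, \tag{3}$$
where $W'_\ell$ is distributed as $W_\ell$. By the proposition and subadditivity, $\|\Omega-1\|$ decays faster than every power of $N$. As $\Omega$ is a positive integer, $\Omega^\rho-1\le2^\rho(\Omega-1)^\rho$, and the first assertion follows. For the second, choose $\rho$ with $H_\rho<R$.

(c) Choose $\rho$ with $H_\rho<R$. Let $\tilde P$ be a law on $\Sigma\times\mathcal T$ with rational values, so close to $P$ that the ratios $\tilde V_i$ computed from $\tilde P$ satisfy
$$\tilde V_i(z)\le V_i(z)+\kappa\quad\text{almost surely}. \tag{4}$$
Call a prefix $(\sigma_1,\ldots,\sigma_n)$ *feasible* if
$$0\le E(\hat{\boldsymbol\sigma})-\sum_{i\le n}a_i\sigma_i\le(K-1)\sum_{i>n}a_i .$$
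The decoder is the $M$–algorithm [19]. At each step it extends the stored prefixes by one letter, and keeps the $M$ feasible extensions of largest $\tilde P$–probability (all of them, if there are fewer). After step $N$ it outputs the most probable survivor.

The true prefix is always feasible. If $\boldsymbol z$ is the difference between a feasible prefix and the true one, then
$$|\pi(\boldsymbol z)|\le\frac{K-1}{\beta-1}+(K-1)N\beta^{-r}\le A. \tag{5}$$
Let $\Omega_n$ count the feasible prefixes of length $n$ that are at least as probable as the true one under $\tilde P$. By (4) and (5), $\Omega_n-1$ is at most a sum of variables distributed as $W_1,\ldots,W_n$. Hence $\langle\Omega_n^\rho\rangle\le C$, uniformly in $n$ and $N$. By (4), the bound (3) also applies to $\Omega_N$.

The decoder succeeds if $\Omega_n\le M$ for all $n$ and $\Omega_N=1$. Its error probability is therefore at most $CNM^{-\rho}+O(N^{-t})$. Take $M=N^{\lceil(t+1)/\rho\rceil}$. Each of the $N$ steps tests and sorts at most $KM$ candidates, using numbers of $O(N)$ bits. ∎

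We record three consequences and one limitation.

*1. Fixed composition.* Return to the setting of [1] and [2], where $\hat{\boldsymbol\sigma}$ is uniform over the binary sequences with $Np$ ones. This is a Bernoulli source conditioned on an event of probability at least $1/(N+1)$. Thus, for admissible $\beta$ with $R>h(p)$, the error bounds in (b) and (c) hold there too.

*2. Unknown statistics.* The bounds on $\Omega_n$ hold simultaneously for all $\tilde P$ in a neighborhood of $P$, so $\tilde P$ may depend on the data. Suppose that the first $r$ letters are also sent uncoded, at a cost of $O(\sqrt N)$ bits. The decoder can then use the empirical law of the first $r$ pairs, which lies in that neighborhood with probability $1-O(e^{-c\sqrt N})$. To choose $M$, it only needs a positive lower bound on $R-H$, because $H_\rho\to H$ uniformly in $P$ for fixed alphabets.

*3. Decoding from the leading bits.* The leading $nR+O(1)$ bits of the codeword locate $E(\hat{\boldsymbol\sigma})$ in an interval of length $\frac12\beta^{N+r-n}$. Allow every prefix of length $n$ that is feasible for some value in this interval. This adds $\frac12$ to the middle expression in (5), which remains at most $A$. Hence, for $R>H$, the most probable such prefix has its first $n-\ell$ letters correct with probability $1-O(\ell^{-t})$, uniformly in $n\le N$.

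*4. Some arithmetic condition is necessary.* Suppose that $\beta$ is a root of a nonzero polynomial with coefficients in $\mathcal D$, as the golden ratio is. Then two different words of some length $\ell$ over $\Sigma$ have the same value of $\pi$. Let $P$ have full support. A decoder that is told the value of $\pi$ on each successive block of length $\ell$ succeeds with exponentially small probability. These values leave at most $KN$ possibilities for $E(\hat{\boldsymbol\sigma})$, so decoding from $E(\hat{\boldsymbol\sigma})$ fails with probability tending to one. Thus condition (i), with $K-1$ in place of $2K-2$, is necessary for algebraic $\beta$. We leave open the intermediate cases, such as $K=2$ and $R=1/2$.

## 3. The Sum over Detours

Assume that $R>H_\rho$. We first use the gap between these two numbers to enlarge the factors $V_i$. For $\kappa>0$, put
$$U_i(0)=1,\qquad U_i(z)=V_i(z)+2\kappa\quad(z\in\mathcal D,\ z\ne0),\qquad U(\boldsymbol z)=\prod_iU_i(z_i).$$

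**Lemma 2.** *If $\kappa$ is small enough, then $\langle U_i(z)^{\max\{1,\rho\}}\rangle\le1$ for all $z\in\mathcal D$, and, uniformly in $\nu$ as in Lemma 1,*
$$\Big\|\sum_u\nu(u)\sum_{\boldsymbol z\in\mathcal D^n:\ |\pi(\boldsymbol z)-u|\le A}U(\boldsymbol z)\Big\|\le e^{o(n)}. \tag{6}$$

The proof is in Appendix C. Fix such a $\kappa$, and a constant $\Gamma\ge|\mathcal D|$ with $1/\Gamma\le U_i(z)\le\Gamma$. Since $V_i$ is bounded, there is $\gamma>0$ such that
$$W_n\le\sum_{\boldsymbol z\in\mathcal M_n}e^{-\gamma|\boldsymbol z|}U(\boldsymbol z). \tag{7}$$
Inequalities (6) and (7) dispose of detours whose weight is proportional to $n$. The difficulty lies with sparse detours, for which the factor $e^{o(n)}$ may overwhelm $e^{-\gamma|\boldsymbol z|}$.

To treat them, we need a general form of the sum in (6). A *family* of length $n$ consists of a probability distribution $\nu$ on a finite set of labels and, for each label $\lambda$, a real number $s_\lambda$ and a set $\mathcal Z_\lambda\subseteq\mathcal D^n$. We require that
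$$|\beta^is_\lambda+\pi(z_1,\ldots,z_i)|\le A\qquad(\boldsymbol z\in\mathcal Z_\lambda,\ 1\le i\le n). \tag{8}$$
The *sum* of the family is $W=\sum_\lambda\nu(\lambda)\sum_{\boldsymbol z\in\mathcal Z_\lambda}U(\boldsymbol z)$. The family *branches only in* $B\subseteq\{1,\ldots,n\}$ if any two distinct words with the same label first differ at a position in $B$.

**Lemma 3.** *Let $C_0=1+3\ln\Gamma$. For every $\epsilon\in\{\frac12,\frac13,\ldots\}$ there is a length $n=n(\epsilon)$, with $\epsilon n$ an integer, for which the following holds. Suppose that a family of length $n$ branches only in $B$, and that each of its words has at most $k$ nonzero entries outside $B$. Then, with $B'=B\cap(n-\epsilon n,n]$,*
$$\ln\|W\|\le\epsilon|B|+C_0(k+|B'|).$$

The bound has no term proportional to $n$ and no additive constant, so it can be applied to many consecutive stretches of a sparse word.

*Proof.* Let $m=|B|+k$. If $m=0$, then $W\le1$. We will choose $\delta>0$ small in terms of $\epsilon$, and then $n$ large. If $m>\delta n$, then (6) gives $\ln\|W\|\le\epsilon\delta n\le\epsilon m$, which suffices. So assume $1\le m\le\delta n$, and put $J=\lceil\delta n/m\rceil$. Then
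$$\delta n\le Jm\le2\delta n.$$

*Choosing shifts.* Take $J$ independent copies of the source, with factors $U^{(j)}$ and sums $W^{(j)}$. The product $\prod_jW^{(j)}$ is a sum over tuples $(\lambda_j,\boldsymbol z^j)_{j\le J}$, each contributing $\prod_j\nu(\lambda_j)U^{(j)}(\boldsymbol z^j)$.

Given shifts $d_1,\ldots,d_J\in\{0,\ldots,\epsilon n-1\}$, say that copy $j$ *occupies* a position $i\le n$ if $i-d_j$ lies in $B$ or in the support of $\boldsymbol z^j$. A *conflict* is a pair $(i,j)$ such that $i$ is occupied by copy $j$ and by some other copy.

For a fixed tuple and independent uniform shifts, the expected number of conflicts is at most $J^2m^2/(\epsilon n)\le4\delta^2n/\epsilon$. Call the tuple *good* if it has at most $Q=\lfloor8\delta^2n/\epsilon\rfloor$ conflicts. Each tuple is good with probability at least $1/2$.

Let $G$ be the total contribution of the good tuples. For each realization of the sources, $G$ is at most $\prod_jW^{(j)}$, and its average over the shifts is at least half of this product. Hence $G\ge\frac14\prod_jW^{(j)}$ for at least a third of the shifts. We can therefore fix deterministic shifts such that
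$$\langle G^\rho\rangle\ge\tfrac13\,4^{-\rho}\langle W^\rho\rangle^J. \tag{9}$$

*Merging the copies.* Form one source sequence of length $n$ as follows. At position $i$, use pair number $i-d_j$ of copy $j$, where $j$ is the least index with $i-d_j\in B$. If there is no such index, use a fresh independent pair. The resulting sequence is i.i.d. with law $P$. Let $U$ denote its factors.

To a good tuple we attach a word $\boldsymbol z\in\mathcal D^n$ and a *record*. Set $z_i=z^j_{i-d_j}$ if copy $j$ is the only occupant of $i$, and $z_i=0$ otherwise. The record lists the pairs $(i,z^j_{i-d_j})$ as $(i,j)$ runs through the conflicts in lexicographic order. There are at most $\binom{n+Q}{Q}\Gamma^Q$ possible records. We make three observations.

First, the labels, the word and the record determine the first $n-d_j$ entries of each $\boldsymbol z^j$. To see this, proceed by induction on $i$. If $i-d_j\ge1$ is not in $B$, then $z^j_{i-d_j}$ is determined by $\lambda_j$ and the earlier entries of $\boldsymbol z^j$. Thus we know which copies occupy $i$, and their entries can be read from $z_i$ or from the record. The remaining entries of the tuple can be completed in at most $\Gamma^{J|B'|}$ ways.

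Second, $\sum_j\pi(z^j_1,\ldots,z^j_{n-d_j})$ differs from $\pi(\boldsymbol z)$ by a number determined by the record. By (8), $\pi(\boldsymbol z)$ therefore lies in an interval of length $2JA$ determined by the labels and the record.

Third, a nonzero entry of $\boldsymbol z^j$ that lies in $B\setminus B'$ and is not in conflict contributes the same factor to $U^{(j)}(\boldsymbol z^j)$ as to $U(\boldsymbol z)$. The tuple has at most $J(k+|B'|)+Q$ other nonzero entries. Consequently,
$$\prod_jU^{(j)}(\boldsymbol z^j)\le\Gamma^{2J(k+|B'|)+2Q}\,U(\boldsymbol z).$$

Split each interval of length $2JA$ into $J$ intervals of length $2A$. The three observations show that $G$ is at most
$$J\binom{n+Q}{Q}\Gamma^{3J(k+|B'|)+3Q}$$
times a sum of the form appearing in (6). Combining this with (9) gives
$$J\ln\|W\|\le3J(k+|B'|)\ln\Gamma+\Big[3Q\ln\Gamma+\ln\binom{n+Q}{Q}\Big]+o(n),$$
where the $o(n)$ term is uniform over families.

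For fixed $\epsilon$, the bracket is $O(n\delta^2\ln(1/\delta))$. Choose $\delta$ so that it is at most $\epsilon\delta n/2$, and then choose $n$ so that the last term is at most $\epsilon\delta n/2$. Since $\epsilon\delta n\le\epsilon Jm$, division by $J$ proves the lemma. ∎

*Proof of the proposition.* We sort the detours into classes to which Lemma 3 applies.

*Shapes.* Fix a large $\Lambda$ and let $f(\ell)=\lceil\Lambda\ln(\ell+1)\rceil$. By (D2), there is $\ell_*\ge1$ such that
$$d_{\min}(\ell)>2f(\ell)\qquad\text{for all }\ell>\ell_*. \tag{10}$$
Given $\boldsymbol z\in\mathcal M_n$, remove its shortest nonempty suffix whose weight is at least $f$ of its length. Repeat this as long as possible, and call the removed pieces *segments*.

By minimality, a segment of length $\ell$ has weight exactly $f(\ell)$, and each of its suffixes of length $u$ has weight at most $f(u)$. What remains is either empty or a detour of some length $\ell_0$ and weight less than $f(\ell_0)$. By (10), $\ell_0\le\ell_*$.

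The list $(\ell_1,\ldots,\ell_p)$ of segment lengths is the *shape* of $\boldsymbol z$. Fix a shape that occurs, put $w=\sum_{h=1}^pf(\ell_h)$, and let $Z$ be the sum of $U(\boldsymbol z)$ over the words in $\mathcal M_n$ with that shape. We claim that
$$\|Z\|\le Ce^{\gamma w/2}, \tag{11}$$
where $C$ may depend on $\Lambda$, but not on $n$ or the shape.

Suppose that two words of this shape first differ inside a segment. Consider their difference from that position to the end of the segment, and let $u$ be its length. It is a word $\boldsymbol\xi\in\mathcal D_2^u$ with $\xi_1\ne0$, $|\pi(\boldsymbol\xi)|\le2A$ and $|\boldsymbol\xi|\le2f(u)$. By (10), $u\le\ell_*$. So branching inside a segment is confined to its last $\ell_*$ positions.

*Choosing a scale.* Let $j_0=\lceil16C_0/\gamma\rceil$ and $L_1=\ell_*$. Given $L_j$, choose $\epsilon_j$, set $n_j=n(\epsilon_j)$, and choose $L_{j+1}>L_j$, so that
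$$(1+C_0)\epsilon_jL_j\le\frac\gamma8,\qquad 4n_j\ln\Gamma\le\frac\gamma8f(L_{j+1}). \tag{12}$$
These constants do not depend on the shape.

For some $j\le j_0$, the segments with lengths in $(L_j,L_{j+1}]$ have total weight at most $w/j_0$. Fix such a $j$. Call these segments *medium*, and call those longer than $L_{j+1}$ *long*. The *body* of a medium or long segment is the segment without its last $\ell_*$ positions. Let $B$ be the set of positions outside all bodies. The words of our shape branch only in $B$, and
$$|B|\le\ell_*+L_jp\le\ell_*+L_jw. \tag{13}$$

*Windows.* Cut $\{1,\ldots,n\}$ at the points of a residue class modulo $n_j$. This produces full windows of length $n_j$ and at most two incomplete windows. By averaging, we can choose the class so that at most $\epsilon_j|B|$ points of $B$ lie in the last $\epsilon_jn_j$ positions of full windows.

Let $Z_i$ be the sum of $U$ over the distinct length–$i$ prefixes of our words, so that $Z_0=1$ and $Z_n=Z$. Consider a window $(i,i']$, and condition on the source up to time $i$. Then $Z_{i'}/Z_i$ is the sum of a family whose labels are the prefixes $\lambda$, with $\nu(\lambda)=U(\lambda)/Z_i$ and $s_\lambda=\pi(\lambda)$. The source inside the window is independent of the conditioning. Hence $\ln\|Z\|$ is at most the sum, over the windows, of any bounds on $\ln\|W\|$ that are uniform in $\nu$.

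Since a body is an interval, it meets at most two windows that also meet $B$. We distinguish three kinds of windows.

1. *Windows disjoint from $B$.* Each label has a single continuation. Minkowski's inequality in $L^{\max\{1,\rho\}}$ and Lemma 2 give $\|W\|\le1$.

2. *Windows that meet $B$, and either are incomplete or meet the body of a long segment.* We use the trivial bound $W\le\Gamma^{2n_j}$. There are at most $w/f(L_{j+1})$ long segments. By (12), these windows contribute at most $4n_j\ln\Gamma+\gamma w/8$ in total.

3. *All other windows.* We apply Lemma 3, with $k$ equal to the total weight of the medium segments whose bodies meet the window. By (12) and (13), these windows contribute at most
$$\epsilon_j|B|+C_0\Big(\frac{2w}{j_0}+\epsilon_j|B|\Big)\le\frac{\gamma w}4+\frac\gamma8 .$$

Adding the contributions proves (11), since $j\le j_0$.

*Summing over shapes.* Every word of a given shape has weight at least $w$. By (7) and (11),
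$$\|W_n\|^\theta\le C^\theta\sum_{\text{shapes}}e^{-\theta\gamma w/2}\le C^\theta\sum_{\text{shapes}}\ \prod_{h=1}^p(\ell_h+1)^{-\theta\gamma\Lambda/2}.$$
Given $t>0$, take $\Lambda$ with $\theta\gamma\Lambda/2\ge t+2$. Every shape satisfies $\prod_h(\ell_h+1)\ge n-\ell_*$. Also, $\sum_{\ell\ge1}(\ell+1)^{-2}<2/3$, so the sum of $\prod_h(\ell_h+1)^{-2}$ over all finite lists is less than $3$. Therefore
$$\|W_n\|^\theta\le3C^\theta(n-\ell_*)^{-t}\qquad(n>\ell_*).$$
Since $t$ is arbitrary and $\kappa$ does not depend on it, the proposition follows. ∎

## Appendix

### A. Admissible Bases

*Algebraic bases.* Assume (i), and let $d$ be a positive integer such that $d\beta$ is an algebraic integer. For nonzero $\boldsymbol\xi\in\mathcal D_2^n$, the number $d^n\pi(\boldsymbol\xi)$ is a nonzero algebraic integer. Its conjugates have modulus at most $C^n$, and its norm has modulus at least one. This proves (D1).

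For (D2) we use the following consequence of the Subspace Theorem, due to Evertse [20, Theorem 2]. Let $S$ be a finite set of places of the real field $\mathbb Q(\beta)$ that contains the infinite places. Normalize the absolute values $|\cdot|_v$ by the local degrees, so that the product formula holds. For every $j\ge0$ and $\epsilon>0$ there is $C'>0$ such that
$$|x_0+\cdots+x_j|\prod_{i=0}^j\prod_{v\in S}|x_i|_v\ge C'X^{-\epsilon}\max_i|x_i| \tag{14}$$
for all algebraic integers $x_0,\ldots,x_j\in\mathbb Q(\beta)$ with no vanishing nonempty subsum. Here $X$ is the largest modulus of a conjugate of any $x_i$.

Choose $S$ so that $\beta$, $d$ and $1,\ldots,2K-2$ are $S$–units. Let $\boldsymbol\xi\in\mathcal D_2^\ell$ satisfy $\xi_1\ne0$ and $|\pi(\boldsymbol\xi)|\le2A$. Put $s_n=\pi(\xi_1,\ldots,\xi_n)$, so that $c^n\le|s_n|\le2A$.

Let $b\ge2$ be an integer. Suppose that $bn\le\ell$ and that $\boldsymbol\xi$ has at most $j$ nonzero entries in $(n,bn]$. Apply (14) to the terms on the right of
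$$d^{bn}s_{bn}=d^{bn}\beta^{(b-1)n}s_n+\sum_{n<i\le bn,\ \xi_i\ne0}d^{bn}\xi_i\beta^{bn-i}.$$
They are algebraic integers, and by (i) no subsum vanishes. All but the first are $S$–units, and the first is an $S$–unit times the algebraic integer $d^ns_n$. Thus the double product in (14) is at most $C_1^n$, and $X\le C_1^{bn}$, where $C_1>1$ depends only on $\beta$ and $K$. Taking $\epsilon$ with $C_1^\epsilon\le\beta^{1/2}$, we obtain
$$2A\,C_1^n\ge C'\,(c\beta^{b/2-1})^n .$$

Fix $b$ with $c\beta^{b/2-1}>C_1$. This choice does not depend on $j$. The last inequality then fails for all $n$ beyond a bound depending on $j$. So each interval $(b^h,b^{h+1}]\subseteq[1,\ell]$ with $h$ large enough contains more than $j$ nonzero entries. Hence $\liminf d_{\min}(\ell)/\ln\ell\ge j/\ln b$ for every $j$, which is (D2).

*Almost every base.* Fix $0<x_0<x_1<1$. For $\boldsymbol\xi\in\mathcal D_2^n$ with $\xi_1\ne0$, let $g(x)=\sum_i\xi_ix^{i-1}$, so that $\pi(\boldsymbol\xi)=\beta^{n-1}g(1/\beta)$. These polynomials are uniformly bounded on compact subsets of the unit disc, and $|g(0)|\ge1$. By Jensen's formula, they have at most $m$ zeros in $|x|\le x_1$, for some constant $m\ge1$.

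Divide $g$ by the Blaschke factors of its zeros in $|x|<x_1$. The quotient is zero–free and uniformly bounded there, and has modulus at least one at the origin. By Harnack's inequality, its modulus is uniformly bounded below on $|x|\le x_0$. It follows that the set $\{x\in(0,x_0]:|g(x)|\le\epsilon\}$ has measure at most $C\epsilon^{1/m}$, uniformly in $\boldsymbol\xi$.

Now apply the Borel–Cantelli lemma twice. There are at most $|\mathcal D_2|^n$ words, so taking $\epsilon=c^n$ with $c$ small gives (D1) for all large $n$, for almost every $\beta\ge1/x_0$. For transcendental $\beta$, the remaining $n$ are covered by decreasing $c$.

Next, for small $\delta$ there are at most $x_0^{-n/(2m)}$ words of weight at most $\delta n$. Taking $\epsilon=2Ax_0^{n-1}$ gives $d_{\min}(n)>\delta n$ for all large $n$, again for almost every $\beta\ge1/x_0$. Finally, let $x_0\uparrow1$ along a sequence.

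### B. Proof of Lemma 1

Let $q=1+\rho$. Consider a base $\beta_1>1$ and a finite set $\mathcal X$ of at least two real digits. Assume that distinct words in $\mathcal X^n$ have values $\sum_ix_i\beta_1^{n-i}$ at least $c^n$ apart, for some $c>0$.

Let $(g_y)_{y\in\mathcal Y}$ be finitely many nonnegative functions on $\mathcal X$. For $\boldsymbol y\in\mathcal Y^n$, give the word $\boldsymbol x$ the mass $\prod_ig_{y_i}(x_i)$. Let $m_j(\boldsymbol y)$ be the total mass of the words with value in $[j,j+1)$, and put $S(\boldsymbol y)=\sum_{j\in\mathbb Z}m_j(\boldsymbol y)^q$. We first show that, uniformly in $\boldsymbol y$,
$$S(\boldsymbol y)\le e^{o(n)}\prod_{i=1}^n\max\{\|g_{y_i}\|_q^q,\ \beta_1^{-\rho}\|g_{y_i}\|_1^q\}. \tag{15}$$

We use three known results.

*Shmerkin's theorem* ([13, Theorem 1.11], in a special case). Let $T$ be a uniquely ergodic homeomorphism of a compact metric space, with invariant measure $\mathbb P$. Let $\omega\mapsto\Delta(\omega)$ be a locally constant map into the strictly positive probability vectors on $\mathcal X$. Let $\mu_\omega$ be the law of $\sum_{i\ge0}\beta_1^{-i}X_i$, where the $X_i\sim\Delta(T^i\omega)$ are independent. Then, uniformly in $\omega$,
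$$\frac1n\ln\sum_I\mu_\omega(I)^q\longrightarrow\max\Big\{\int\ln\|\Delta\|_q^q\,d\mathbb P,\ -\rho\ln\beta_1\Big\},$$
where $I$ runs over a grid of mesh $\beta_1^{-n}$. The further hypotheses in [13], that $\mu_\omega$ be non–atomic and continuous in $\omega$, are automatic here.

*The semi–uniform subadditive ergodic theorem* [21]. For a subadditive sequence of continuous functions $\phi_n$ over a continuous map of a compact metric space, $\lim\frac1n\max\phi_n$ is the supremum of $\lim\frac1n\int\phi_n\,d\mathbb P$ over the ergodic measures $\mathbb P$.

*The Jewett–Krieger theorem* [22]. Every invertible ergodic system on a standard probability space is isomorphic to a uniquely ergodic homeomorphism of the Cantor set or of a finite set.

To prove (15), discard any $g_y$ that vanishes identically. Adding a small constant to the others increases $S$ and changes the maxima in (15) arbitrarily little. We may therefore assume that all $g_y$ are strictly positive, and rescale them so that each maximum equals one. Changing one letter of $\boldsymbol y$ then changes $\ln S$ by at most a constant.

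We also have
$$S(\boldsymbol y\boldsymbol y')\le C\,S(\boldsymbol y)S(\boldsymbol y'). \tag{16}$$
Indeed, the unit cell containing the value of a concatenation confines the value of its first part to $O(1)$ unit cells. The first parts in cell $i$ contribute a mixture of translates of the distribution for $\boldsymbol y'$, with total coefficient $m_i(\boldsymbol y)$. By Minkowski's inequality, the cell masses of this mixture have $\ell^q$–norm at most $2m_i(\boldsymbol y)S(\boldsymbol y')^{1/q}$. Summing $q$th powers over $i$ gives (16).

Thus $\ln(CS)$ is subadditive over the full shift on $\mathcal Y$. It suffices to show that its growth rate is at most zero under each ergodic measure. Pass to a Jewett–Krieger model of such a measure. On this model, the letter at time zero agrees with a locally constant function $\psi$ outside a set of measure $\epsilon$. Replacing the letters by $\psi(T^i\omega)$ changes the growth rate by $O(\epsilon)$.

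Apply Shmerkin's theorem with $\Delta=g_\psi/\|g_\psi\|_1$. Truncating the random series after $n$ terms moves it by $O(\beta_1^{-n})$. Hence $S$ equals $\sum_I\mu_\omega(I)^q\prod_{i<n}\|g_{\psi(T^i\omega)}\|_1^q$ up to a bounded factor. Its growth rate is therefore
$$\max\Big\{\int\ln\|g_\psi\|_q^q\,d\mathbb P,\ \int\ln\big(\beta_1^{-\rho}\|g_\psi\|_1^q\big)\,d\mathbb P\Big\}\le0.$$
Letting $\epsilon\to0$ proves (15).

Now take $\mathcal X=\mathcal D$, $\beta_1=\beta$ and $g_\tau(x)=P(x,\tau)^\alpha$. The separation hypothesis is (D1). Since $1-\alpha\rho=\alpha$, the $\rho$th power of the norm in Lemma 1 is
$$\sum_{\boldsymbol\tau,\boldsymbol x}P(\boldsymbol x,\boldsymbol\tau)^\alpha\Big[\sum_u\nu(u)\sum_{\boldsymbol x':\,|\pi(\boldsymbol x')-\pi(\boldsymbol x)-u|\le A}P(\boldsymbol x',\boldsymbol\tau)^\alpha\Big]^\rho .$$
If $\pi(\boldsymbol x)\in[j,j+1)$, the bracket is at most $\sum_u\nu(u)\sum_{|i|\le A+2}m_{j+\lfloor u\rfloor+i}(\boldsymbol\tau)$. By the inequalities of Hölder and Minkowski, the whole expression is at most $(2A+5)^\rho\sum_{\boldsymbol\tau}S(\boldsymbol\tau)$.

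To bound this sum, apply (15) to blocks of length $b$, with digits $\pi(\mathcal D^b)$, base $\beta^b$ and $\mathcal Y=\mathcal T^b$. For these blocks, $\sum_y\|g_y\|_q^q=1$ and $\sum_y\|g_y\|_1^q=2^{\rho bH_\rho}$. Using (16) for a final incomplete block, we get
$$\sum_{\boldsymbol\tau}S(\boldsymbol\tau)\le e^{o(n)}\big[1+2^{\rho b(H_\rho-R)}\big]^{n/b}\le e^{o(n)}\,2^{n/b}\max\{1,2^{\rho n(H_\rho-R)}\}.$$
Since $b$ is arbitrary, the lemma follows. ∎

### C. Proof of Lemma 2

For $z\ne0$,
$$\langle V_i(z)\rangle=\sum_{x,\tau}P(x,\tau)^{1-\alpha}P(x+z,\tau)^\alpha, \tag{17}$$
and $\langle V_i(z)^\rho\rangle$ is the same sum with the exponents exchanged. Both are less than one by Hölder's inequality, because $P$ differs from its translate. This gives the first assertion for small $\kappa$.

For (6), let $P_u(x,\tau)=P(x+u,\tau)$ and $P^*=\frac1K\sum_{u\in\Sigma}P_u$. Thus $P^*$ is a noisier source, with letters in $\mathcal D$. For a nonnegative vector $\boldsymbol c=(c_z)_{z\in\mathcal D}$, define
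$$F_P(\boldsymbol c)=\Big\langle\Big[\sum_zc_zV_1(z)\Big]^\rho\Big\rangle=\sum_{x,\tau}P(x,\tau)^\alpha\,b_P(x,\tau)^{1-\alpha},$$
where $b_P(x,\tau)=[\sum_zc_zP(x+z,\tau)^\alpha]^{1/\alpha}$. As $\alpha<1$, the quantity $b_P$ is concave in $P$. Together with Hölder's inequality, this gives, at each $(x,\tau)$,
$$(P^*)^\alpha\,b_{P^*}^{1-\alpha}\ge\frac1K\sum_uP_u^\alpha\,b_{P_u}^{1-\alpha}. \tag{18}$$
The inequality is strict if, for some $u$ and $u'$, we have $P_u>0$, $P_{u'}=0$ and $b_{P_{u'}}>0$ at that point.

Such a point exists whenever $c_z>0$ for some $z\ne0$. Since the support of $P$ is finite, we can choose $(x_0,\tau)$ with $P(x_0,\tau)>0=P(x_0-z,\tau)$. Then take $u,u'\in\Sigma$ with $u-u'=z$, and $x=x_0-u$.

Summing (18) and using $F_{P_u}=F_P$, we find that $F_{P^*}(\boldsymbol c)>F_P(\boldsymbol c)$ unless $c_z=0$ for all $z\ne0$. The same argument shows that (17) strictly increases when $P$ is replaced by $P^*$.

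Restrict $\boldsymbol c$ to the simplex $\sum_zc_z=1$. Near the vertex $c_0=1$,
$$F_P(\boldsymbol c)=1+\rho\sum_{z\ne0}c_z\big(\langle V_1(z)\rangle-1\big)+O\big((1-c_0)^2\big),$$
and likewise for $P^*$. This expansion near the vertex, and compactness away from it, give $\delta>0$ such that
$$F_{P^*}(\boldsymbol c)-F_P(\boldsymbol c)\ge\delta(1-c_0) \tag{19}$$
on the whole simplex.

Let $P^\eta$ be the source that uses $P^*$ with probability $\eta$ and $P$ otherwise, with this choice included in the side information. Both $F$ and $2^{\rho H_\rho}$ are linear under such mixing. Fix $\eta>0$ so small that the value of $H_\rho$ for $P^\eta$ is still below $R$.

On the simplex, $\sum_zc_zU_1(z)=\sum_zc_zV_1(z)+2\kappa(1-c_0)$. For small $\kappa$, the last term raises the $\rho$th moment by at most $\eta\delta(1-c_0)$. When $c_0\ge\frac12$, this holds because $x^\rho$ is Lipschitz on bounded subsets of $[\frac12,\infty)$. When $c_0<\frac12$, it holds by uniform continuity. By (19) and homogeneity,
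$$\Big\langle\Big[\sum_zc_zU_1(z)\Big]^\rho\Big\rangle\le F_{P^\eta}(\boldsymbol c)\qquad\text{for all }\boldsymbol c\ge0. \tag{20}$$

Conditionally on the factors at all positions other than $i$, the sum in (6) has the form $\sum_zc_zU_i(z)$ with $\boldsymbol c\ge0$. By (20), replacing $U_i$ by an independent factor $V_i$ of the source $P^\eta$ cannot decrease the $\rho$th moment. Make this replacement for $i=1,\ldots,n$ in turn. Lemma 1, applied to $P^\eta$, then gives (6). ∎
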